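# Averaged perturbation expansions and exact error formulas for the truncated singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation expansions of the truncated singular value decomposition (TSVD) are often averaged over the noise to predict its error. This paper asks what happens when all the terms are averaged, about an arbitrary $m\times n$ matrix with a singular value gap. First, we show that for complex unitarily invariant noise, every term of order greater than $2\min(m,n)$ has mean zero. This yields exact finite formulas for the mean and the mean squared error of the TSVD when the noise is too small to close the gap. For complex Gaussian noise the averaged expansion stops at order four, because the TSVD is a triharmonic map. Second, we prove that for real Gaussian noise the averaged expansion diverges about every such matrix at every noise level, and we find the exact rate of divergence. Third, we bound the error of the fourth-order formula over both fields, with explicit dependence on the dimensions. Finally, we apply the results to matrix denoising.

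## 1. Introduction

The truncated singular value decomposition $\mathcal P_r$ keeps the $r$ largest singular values of a matrix and discards the others. It is the standard estimator of a nearly low-rank matrix $X$ from a noisy copy $X+\Delta$. This paper studies the mean and the mean squared error (MSE) of this estimator.

Perturbation theory offers one route to these quantities. Stewart [2] described perturbed singular subspaces by equations that can be solved order by order. Feppon and Lermusiaux [3] computed the derivative of the TSVD. Vu, Chunikhina and Raich [1] then obtained its second-order expansion about a rank-$r$ matrix. By averaging the squared error of that expansion over real Gaussian noise of variance $\sigma^2$, they arrived at
$$
\mathbb E\|\mathcal P_r(X+\Delta)-X\|_F^2\approx\sigma^2r(m+n-r)+3\sigma^4(m-r)(n-r)\|X^\dagger\|_F^2. \tag{1}
$$
They knew of no closed form for the left-hand side, and found that (1) agrees well with simulations. Averaged expansions of eigenvalues go back at least to Lawley [4]. More recently, Xia [5] averaged the expansion of a singular subspace distance to every order, retaining the leading powers of the dimensions. Li, Cohen and Puzis [6] studied the infinite-order expansion of the null-space projector.

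Other approaches avoid expansions. The divergence of the TSVD gives an unbiased estimate of its risk [7, 8], though not the value of the risk. When the rank is fixed and the dimensions tend to infinity, the limiting error follows from the work of Benaych-Georges and Nadakuditi [9], Shabalin and Nobel [10], and Gavish and Donoho [11]. In finite dimensions, finite free convolution [12, 13] gives the expected characteristic polynomial under invariant noise. Its coefficients are polynomials in the noise and treat all singular values alike. The TSVD is not a polynomial, and it depends on the ordering of the singular values.

In this paper, we ask what the terms omitted from (1) contribute on average. The answer depends on the field. Over $\mathbb C$, the averaged expansion terminates for every invariant noise, and we sum it explicitly (Theorems 1 and 2). Over $\mathbb R$, the Gaussian expansion always diverges (Theorem 3). Nevertheless, enough of the complex cancellation survives to make the fourth-order formula unusually accurate for real matrices (Theorem 4). None of these results requires $X$ to have low rank or the dimensions to be large. To our knowledge, the finite formulas and the divergence theorem are new. The algebraic tools are classical: the radial operators of Berezin and Karpelevich [14] and a commutator argument of Harish-Chandra [15].

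## 2. Notation and definitions

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $\beta=2$ accordingly. We fix $m\ge n>r\ge1$ and write $a=m-n$. The space $\mathbb F^{m\times n}$ carries the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The sum of the two largest singular values is $\|\cdot\|_{(2)}$.

We write $X=\sum_{l=1}^n\sigma_lu_lv_l^*$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$, and $\lambda_l=\sigma_l^2$. The indices $i,i'$ range over $1,\dots,r$, and $j,j'$ over $r+1,\dots,n$. The imaginary unit is $\mathrm i$.

**Definition 1.** The $r$-TSVD of $X$ is $\mathcal P_r(X)=\sum_i\sigma_iu_iv_i^*$, and the gap of $X$ is $g=\sigma_r-\sigma_{r+1}$. The set of matrices with positive gap is $\Omega$. We set
$$
f(X)=\|\mathcal P_r(X)\|_F^2=\sum_i\lambda_i,\qquad \mathrm{MSE}=\mathbb E\|\mathcal P_r(X+\Delta)-X\|_F^2.
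$$

**Definition 2.** A random matrix $\Delta$ with finite moments is *invariant* if $U\Delta V^*$ has the law of $\Delta$ for all unitary $U,V$ (orthogonal if $\mathbb F=\mathbb R$). It is *Gaussian of variance $\sigma^2$* if its $\beta mn$ real coordinates are independent $\mathcal N(0,\sigma^2/\beta)$ variables.

**Definition 3.** For invariant $\Delta$, $X\in\Omega$ and $k\ge1$, the averaged coefficient of order $2k$ is
$$
F_k(X)=\frac1{(2k)!}\,\mathbb E\Big[\frac{d^{2k}}{d\epsilon^{2k}}f(X+\epsilon\Delta)\Big|_{\epsilon=0}\Big].
$$
For Gaussian noise of variance one we write $G_k$ instead of $F_k$. Thus $G_k=\mathcal L^kf/k!$, where $\mathcal L$ is the Laplacian of $\mathbb F^{m\times n}$ divided by $2\beta$.

**Definition 4.** Let $\Delta$ be complex and invariant. For a permutation $\pi$ of $\{1,\dots,k\}$, with $k\le n$, put
$$
\kappa(\pi)=\mathbb E\prod_{s=1}^k\Delta_{ss}\overline{\Delta_{s\pi(s)}}.
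$$
We write $\kappa_k$ when $\pi$ has one cycle, and $\kappa_{l,k-l}$ when it has two cycles of lengths $l$ and $k-l$. Finally, $\nu_k=\sum_{l=1}^{k-1}\kappa_{l,k-l}$.

Permuting rows and columns shows that $\kappa(\pi)$ is real and depends only on the cycle type. These numbers are a rectangular version of the matrix cumulants of Capitaine and Casalis [16].

## 3. Preliminaries

We first recall how large a perturbation must be to close the gap.

**Proposition 1** (Mirsky [17]). *If $X+\Delta$ has singular values $\tilde\sigma_1\ge\dots\ge\tilde\sigma_n$, then $\|\operatorname{diag}(\tilde\sigma_l-\sigma_l)\|\le\|\Delta\|$ in every unitarily invariant norm. For the Frobenius norm, equality holds exactly when $X$ and $X+\Delta$ have a simultaneous ordered SVD* [18].

Consequently, $X+\Delta\in\Omega$ whenever
$$
\|\Delta\|_{(2)}<g. \tag{2}
$$
This holds if $\|\Delta\|_2<g/2$, which is the condition used in [1]. It also holds if $\|\Delta\|_F<g/\sqrt2$.

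On $\Omega$, the function $f$ is real analytic, since it is a contour integral of the resolvent of $X^*X$. Its derivatives can be computed in the variables $\lambda_l$. We abbreviate $\partial_l=\partial/\partial\lambda_l$.

**Proposition 2** ([18]; Bru [19]; König and O'Connell [20]). *Let $F$ be a smooth function of $\lambda_1>\dots>\lambda_n>0$, regarded as a function of $X$. Then*
$$
\tfrac12\nabla F=\sum_{l=1}^n\sigma_l(\partial_lF)\,u_lv_l^*, \tag{3}
$$
$$
\mathcal LF=\frac2\beta\sum_l\lambda_l\partial_l^2F+(a+1)\sum_l\partial_lF+2\sum_{l<l'}\frac{\lambda_l\partial_lF-\lambda_{l'}\partial_{l'}F}{\lambda_l-\lambda_{l'}}. \tag{4}
$$

Matrices with distinct positive singular values are dense in $\Omega$. We derive identities for such matrices and extend them by continuity. For instance, $\nabla f=2\mathcal P_r$ on $\Omega$.

The last proposition combines Almansi's decomposition [21, Chapter I] with the homogeneous expansion of harmonic functions [22, Chapter 5].

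**Proposition 3.** *Suppose that a power of the Laplacian annihilates a smooth function on an open Euclidean ball. Then its Taylor series about the center, grouped by degree, converges to it uniformly on compact subsets of the ball.*

## 4. Averaged perturbation expansions for the $r$-TSVD

The scalar coefficients $F_k$ determine both expansions of interest.

**Lemma 1.** *Let $\Delta$ be invariant and $X\in\Omega$. In the Taylor series in $\epsilon$ of $\mathcal P_r(X+\epsilon\Delta)$ and of $\|\mathcal P_r(X+\epsilon\Delta)-X\|_F^2$, the odd coefficients have mean zero. For $k\ge1$, the coefficients of $\epsilon^{2k}$ have means $\frac12\nabla F_k(X)$ and $(2k-1)F_k(X)$, respectively.*

*Proof.* The first claim holds because $-\Delta$ has the law of $\Delta$. The map $f\mapsto F_k$ is a constant-coefficient differential operator, so it commutes with $\nabla$. Moreover,
$$
\|\mathcal P_r(Y)-X\|_F^2=f(Y)-\langle X,\nabla f(Y)\rangle+\|X\|_F^2. \tag{5}
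$$
Since $F_k$ is homogeneous of degree $2-2k$, Euler's identity gives $F_k-\langle X,\nabla F_k\rangle=(2k-1)F_k$. ∎

To state the main result, we use the following operator and Lagrange polynomials:
$$
\mathcal B=x\frac{d^2}{dx^2}+(a+1)\frac d{dx},\qquad \ell_i(x)=\prod_{l\le n,\ l\ne i}\frac{x-\lambda_l}{\lambda_i-\lambda_l}.
$$

**Theorem 1.** *Let $\mathbb F=\mathbb C$, let $X\in\Omega$, and let $\Delta$ be invariant. Then $F_k(X)=0$ for all $k>n$. For $1\le k\le n$,*
$$
F_k(X)=\sum_{i=1}^r(T_k\ell_i)(\lambda_i),\qquad T_k=\Big[\kappa_k\Big(2x\frac d{dx}+a+k\Big)+\nu_k\Big]\mathcal B^{k-1}. \tag{6}
$$
*If (2) holds almost surely, then*
$$
\mathbb E\|\mathcal P_r(X+\Delta)\|_F^2=\sum_i\sigma_i^2+\sum_{k=1}^nF_k(X), \tag{7}
$$
$$
\mathbb E\,\mathcal P_r(X+\Delta)=\mathcal P_r(X)+\frac12\sum_{k=1}^n\nabla F_k(X), \tag{8}
$$
$$
\mathrm{MSE}=\sum_j\sigma_j^2+\sum_{k=1}^n(2k-1)F_k(X). \tag{9}
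$$

The proof is given in Appendix B. When singular values are repeated, (6) is read through its continuous extension
$$
F_k(X)=\frac1{2\pi\mathrm i}\oint\Big[T_k\frac{\chi(x)-\chi(y)}{x-y}\Big]_{x=y}\frac{dy}{\chi(y)},\qquad \chi(x)=\prod_{l=1}^n(x-\lambda_l).
$$
Here $T_k$ acts on $x$, and the contour encloses $\lambda_1,\dots,\lambda_r$ and no other root.

For a rank-one matrix, $\ell_1(x)=(x/\lambda_1)^{n-1}$. Since $\mathcal Bx^s=s(s+a)x^{s-1}$, we obtain the following.

**Corollary 1.** *In Theorem 1, let $X$ have rank $r=1$. Then, for $1\le k\le n$,*
$$
F_k(X)=\frac{(m+n-k)\kappa_k+\nu_k}{\sigma_1^{2k-2}}\prod_{s=1}^{k-1}(m-s)(n-s).
$$

In this case, (7) is the exact mean square of the outlying singular value whose large-dimensional limit is studied in [9].

**Example 1.** Let $X$ have rank $r=1$, and let $\Delta=s\,uv^*$, where $s>0$ and $u,v$ are independent uniform complex unit vectors. Then $\kappa(\pi)=s^{2k}\,\mathbb E\prod_{l\le k}|u(l)|^2|v(l)|^2>0$ for every $\pi$. Hence $F_n(X)>0$, so the order $2n$ at which the expansion terminates cannot be lowered.

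**Example 2.** Let $X=\operatorname{diag}(1,0)$, $r=1$ and $\Delta=sU$, where $U$ is a Haar-distributed $2\times2$ unitary matrix. Then $\kappa_1=s^2/2$, $\kappa_2=-s^4/6$ and $\nu_2=s^4/3$. For $2s<1$, Theorem 1 gives $\mathbb E\tilde\sigma_1^2=1+\frac32s^2$.

We can verify this directly. Put $w=(\operatorname{Re}U_{11},\operatorname{Re}U_{12},\operatorname{Im}U_{12})$. Solving the $2\times2$ eigenvalue problem gives
$$
\tilde\sigma_1^2=s^2+\tfrac12(1+2sw_1)+\tfrac12\|e_1+2sw\|_2.
$$
The vector $w$ is rotation invariant in $\mathbb R^3$, its support is the unit ball, and $\mathbb E\|w\|_2^2=3/4$. The mean of $\|e_1+\cdot\|_2$ over the sphere of radius $\rho$ is $1+\rho^2/3-(\rho-1)_+^3/(3\rho)$. The formula is therefore correct for $2s\le1$ and false for every $2s>1$. Thus $g$ in (2) cannot be replaced by a larger multiple of $g$.

For Gaussian noise there is further cancellation. Write $c_{ij}=1/(\lambda_i-\lambda_j)$.

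**Theorem 2.** *Over either field, and for every $X\in\Omega$,*
$$
G_1=r(m+n-r)+2\sum_{i,j}\lambda_jc_{ij}, \tag{10}
$$
$$
G_2=\sum_{i,j}c_{ij}\Big[m-r+\lambda_j\Big(\sum_{j'}c_{ij'}-\sum_{i'}c_{i'j}\Big)+4(2-\beta)\lambda_i\lambda_jc_{ij}^2\Big]. \tag{11}
$$
*If $\mathbb F=\mathbb C$, then $G_k=0$ for all $k\ge3$. In particular, the complex $r$-TSVD is triharmonic: $\mathcal L^3\mathcal P_r=0$ on $\Omega$.*

The proof is given in Appendix C. Expression (10) is the known divergence formula of [7, 8].

**Remark 1.** By Proposition 3, the unaveraged expansion of $\mathcal P_r(X+\Delta)$ converges whenever $\|\Delta\|_F<g/\sqrt2$. This includes real $X$ and $\Delta$.

Averaging over real Gaussian noise has a very different outcome.

**Theorem 3.** *Let $\mathbb F=\mathbb R$. For every $X\in\Omega$, including every matrix of rank $r$,*
$$
\limsup_{k\to\infty}\Big|\frac{G_k(X)}{k!}\Big|^{1/k}=\frac4{g^2}.
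$$
*Hence the averaged expansions $\frac12\sum_k\sigma^{2k}\nabla G_k(X)$ of the mean and $\sum_k(2k-1)\sigma^{2k}G_k(X)$ of the MSE diverge for every $\sigma>0$.*

The proof is given in Appendix D.

**Remark 2.** The contrast between the two fields resembles Huygens' principle, and our proof borrows the idea of a sharp wave front from the theory of lacunas [23]. Near a matrix with a double positive singular value, the set $\{\sigma_r=\sigma_{r+1}\}$ has real codimension three over $\mathbb C$ and two over $\mathbb R$. Over $\mathbb C$, the mean of $G_1$ on a growing sphere is a polynomial in the radius until the sphere meets this set. Over $\mathbb R$, we show that it cannot be continued analytically through the radius of first contact.

## 5. Error bounds for the averaged expansions

Gaussian noise violates (2) with positive probability, so even the terminating expansion leaves an error. For Gaussian noise of variance $\sigma^2$, define
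$$
S_K=\sum_j\sigma_j^2+\sum_{k=1}^K(2k-1)\sigma^{2k}G_k(X).
$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Over either field, if $\Delta$ is Gaussian of variance $\sigma^2$ and $g\ge24\sigma\sqrt m$, then*
$$
|\mathrm{MSE}-S_2|\le C(2-\beta)\,r(n-r)m\,\frac{\sigma^6\sigma_r}{g^5}+Cr\sigma_r^2e^{-g^2/(256\sigma^2)}, \tag{12}
$$
*and*
$$
\begin{aligned}
&\Big\|\mathbb E\,\mathcal P_r(X+\Delta)-\mathcal P_r(X)-\frac{\sigma^2}2\nabla G_1(X)-\frac{\sigma^4}2\nabla G_2(X)\Big\|_*\\
&\qquad\le C(2-\beta)\,r(n-r)m\,\frac{\sigma^6\sigma_r}{g^6}+Cr\sigma_re^{-g^2/(256\sigma^2)}.
\end{aligned} \tag{13}
$$

The proof is given in Appendix E. The bounds do not involve $\sigma_1,\dots,\sigma_{r-1}$. Over $\mathbb C$, only the exponential terms remain. Over $\mathbb R$, estimating sixth-order terms through $\|\Delta\|_2\approx\sigma\sqrt m$ would produce the factor $rm^3$. The factor $r(n-r)m$ is at least $m$ times smaller.

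For a fixed matrix, the divergent real series also reaches exponential accuracy if it is stopped at the right order. The proof is given in Appendix F.

**Theorem 5.** *Fix $X\in\Omega$ over either field, and let $\Delta$ be Gaussian of variance $\sigma^2\to0$. For fixed $K$, we have $\mathrm{MSE}=S_K+O(\sigma^{2K+2})$. For $K=\lfloor\beta g^2/(4\sigma^2)\rfloor$,*
$$
\limsup_{\sigma\to0}\ \sigma^2\log|\mathrm{MSE}-S_K|\le-\beta g^2/4.
$$

## 6. An application to matrix denoising

We now return to the model behind (1), in which $X$ has rank $r$ and $\Delta$ is Gaussian. Here $g=\sigma_r$.

**1. The mean squared error.** Setting $\lambda_j=0$ in (10) and (11) gives
$$
G_1=r(m+n-r),\qquad G_2=(m-r)(n-r)\|X^\dagger\|_F^2.
$$
Thus $S_2$ is exactly the right-hand side of (1). The derivation in [1] omits the product of the first- and third-order terms of the TSVD, which is also of order $\sigma^4$. We conclude that this product has mean zero.

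For complex noise, (1) is correct to all orders in $\sigma$. For real noise, Appendix C and Theorem 5 give
$$
\mathrm{MSE}=S_2+10\,\sigma^6(m-r)(n-r)\sum_i\sigma_i^{-4}+O(\sigma^8). \tag{14}
$$
Hence the first term of (12) is optimal up to a constant when $\sigma_1=\sigma_r$ and $r\le m/2$. The large-dimensional limit in [11] has the same two-term form as (1). Theorem 4 shows how accurate this form is at finite size and for any rank.

**2. The bias.** By (3), the mean of the estimator is
$$
X-\sigma^4(m-r)(n-r)\sum_i\sigma_i^{-3}u_iv_i^*,
$$
up to the error in (13).

**3. Removing the bias.** Now let $X$ have any rank, with $g\ge24\sigma\sqrt{3m}$. Let $\tilde X=X+\Delta$, and let $\Delta'$ be an independent simulated copy of $\Delta$. Following the simulation–extrapolation method of Cook and Stefanski [24], define
$$
\check X=3\mathcal P_r(\tilde X)-3\mathcal P_r(\tilde X+\Delta')+\mathcal P_r(\tilde X+\sqrt2\,\Delta').
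$$
Every quadratic polynomial $Q$ satisfies $Q(0)=3Q(t)-3Q(2t)+Q(3t)$. Applying (13) at the variances $\sigma^2,2\sigma^2,3\sigma^2$ therefore gives, for complex noise,
$$
\|\mathbb E\check X-\mathcal P_r(X)\|_*\le7Cr\sigma_re^{-g^2/(768\sigma^2)}.
$$
Three truncations thus suffice to estimate $\mathcal P_r(X)$ with exponentially small bias.

## 7. Conclusion

We determined what the perturbation expansion of the TSVD gives when it is averaged to all orders. For complex invariant noise it is a finite sum, which is exact whenever the two largest singular values of the noise add up to less than the gap. For real Gaussian noise it diverges factorially, although its first terms are very accurate. Two questions remain open: (i) whether the upper limit in Theorem 3 is always a limit; and (ii) whether a version of Theorem 4 holds up to the noise level at which the gap typically closes.

## Appendix A. Auxiliary lemmas

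We collect three standard results.

**Lemma 2** ([25], [26]). *If $\Delta$ is Gaussian of variance $\sigma^2$, then*
$$
\mathbb P(\|\Delta\|_2\ge3\sigma\sqrt m+x)\le e^{-x^2/(2\sigma^2)}\qquad(x\ge0).
$$
*If $(\Delta_s)$ is a matrix Brownian motion, then $\mathbb P(\sup_{s\le t}\|\Delta_s\|_2\ge x)\le2\,\mathbb P(\|\Delta_t\|_2\ge x)$.*

**Lemma 3** (Stationary phase [27, Section 7.7]). *Let $\varphi$ be smooth and real, let $b\in C_c^\infty(\mathbb R^d)$, and consider $\int be^{\mathrm i\tau\varphi}$ as $\tau\to\pm\infty$.*

1. *If $\varphi$ has no critical point on the support of $b$, the integral decays faster than any power of $|\tau|$.*
2. *Suppose that the only critical point $x_0$ has a nonsingular Hessian $H$. Then the integral has an asymptotic expansion*
$$
(2\pi/|\tau|)^{d/2}|\det H|^{-1/2}e^{\mathrm i\pi\operatorname{sgn}(\tau H)/4}e^{\mathrm i\tau\varphi(x_0)}\big(b(x_0)+b_1\tau^{-1}+\cdots\big),
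$$
*where $\operatorname{sgn}$ is the signature. The coefficients are smooth, and the expansion is locally uniform, in any smooth parameters.*
3. *Suppose that $\varphi\ge0$ vanishes on a submanifold $\mathcal C$ of codimension $q$, with positive definite transversal Hessian. If $b$ is supported close enough to a point of $\mathcal C$, the integral is $(-\mathrm i\tau)^{-q/2}\big(\int_{\mathcal C}b\,d\mu+O(|\tau|^{-1})\big)$, where $\mu$ has a smooth positive density.*

Part 3 follows by applying part 2 in the transversal variables. Powers of $-\mathrm i\tau$ use the principal branch.

**Lemma 4** (Phragmén–Lindelöf [28, Sections 5.61 and 5.64]). *Let $\Theta$ be holomorphic in the upper half-plane, continuous on its closure, and of polynomial growth. If $\Theta$ has finite limits at $+\infty$ and $-\infty$ along the real axis, then these limits are equal.*

## Appendix B. Proof of Theorem 1

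Let $W=\prod_{l<l'}(\lambda_l-\lambda_{l'})$, and let $\mathcal B_l$ denote $\mathcal B$ acting on $\lambda_l$. These operators commute. For a polynomial $J$ in $n$ variables, write $J(\mathcal B)=J(\mathcal B_1,\dots,\mathcal B_n)$. Let $p_s$ be the $s$-th power sum.

For $s\ge1$, the polynomial $p_s(\mathcal B)W$ is antisymmetric and has lower degree than $W$. Hence
$$
p_s(\mathcal B)W=0. \tag{15}
$$
By (15) and the product rule, formula (4) with $\beta=2$ becomes
$$
\mathcal LF=W^{-1}\sum_l\mathcal B_l(WF). \tag{16}
$$
Direct calculation also gives
$$
[\mathcal B,x]=2x\frac d{dx}+a+1,\qquad[\mathcal B,[\mathcal B,x]]=2\mathcal B. \tag{17}
$$
The third commutator therefore vanishes.

Define
$$
J_k(Y)=\frac1{(2k)!}\,\mathbb E\big(2\langle Y,\Delta\rangle\big)^{2k}=\frac1{k!^2}\,\mathbb E|\operatorname{tr}Y^*\Delta|^{2k}.
$$
The two expressions agree because the law of $\Delta$ is unchanged by a scalar phase. By invariance, $J_k$ is determined by its restriction to real diagonal matrices. That restriction is symmetric and even in each entry. So $J_k$ is a symmetric homogeneous polynomial of degree $k$ in the eigenvalues of $Y^*Y$, and we regard it as such.

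**Lemma 5.** $F_k=W^{-1}J_k(\mathcal B)(Wf)$.

**Lemma 6.** *For $k\le n$, up to products of three or more power sums,*
$$
J_k=\frac{\kappa_k}kp_k+\frac12\sum_{l=1}^{k-1}\frac{\kappa_{l,k-l}}{l(k-l)}\,p_lp_{k-l}.
$$

Both lemmas are proved at the end of this appendix. By (17), every polynomial $J$ satisfies the operator identity
$$
J(\mathcal B)\lambda_i=\lambda_iJ(\mathcal B)+(2\lambda_i\partial_i+a+1)(\partial_iJ)(\mathcal B)+\mathcal B_i(\partial_i^2J)(\mathcal B).
$$
We apply this to $W$, taking for $J$ a product of power sums of total degree $k$. By (15), every term that retains an undifferentiated power sum vanishes. Therefore
$$
J(\mathcal B)(\lambda_iW)=
\begin{cases}
k(2\lambda_i\partial_i+a+k)\mathcal B_i^{k-1}W,&J=p_k,\\
2l(k-l)\mathcal B_i^{k-1}W,&J=p_lp_{k-l},\\
0,&J\text{ has three or more factors}.
\end{cases} \tag{18}
$$
The degree of $W$ in $\lambda_i$ is $n-1$, so all three expressions vanish when $k>n$. Products of power sums span the symmetric polynomials, and $f=\sum_i\lambda_i$. Lemma 5 thus gives $F_k=0$ for $k>n$.

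As a function of its $i$-th argument, $W$ is proportional to $\ell_i$. Hence (18) and Lemma 6 give (6) for $k\le n$.

Now assume (2). For $\epsilon_0<1$, the compact set
$$
\{X+\epsilon D:\ |\epsilon|\le\epsilon_0,\ \|D\|_{(2)}\le g\}
$$
lies in $\Omega$. Uniform Cauchy estimates on this set show that $\mathbb Ef(X+\epsilon\Delta)$ and $\mathbb E\mathcal P_r(X+\epsilon\Delta)$ are real analytic for $\epsilon\in(-1,1)$, and may be differentiated under the expectation. Their Taylor series at zero are polynomials, so they equal these polynomials on the whole interval. Letting $\epsilon\to1$, dominated convergence gives (7) and (8). Formula (9) follows from (5) and Euler's identity. ∎

### B.1. Proof of Lemma 5

We use the commutator argument of [15]. In Wirtinger derivatives, $\mathcal L=\sum_{s,t}\partial_{st}\bar\partial_{st}$. Hence
$$
[\mathcal L,Y_{st}]=\bar\partial_{st},\qquad[\mathcal L,\bar Y_{st}]=\partial_{st},
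$$
and the second commutators vanish.

Take the $2k$-fold commutator of $\mathcal L$ with multiplication by $J_k(Y)$, and divide by $(2k)!$. By the Leibniz rule, each of the $2k$ linear factors in a monomial must receive exactly one commutator. The result is
$$
\frac1{(2k)!}\,\mathbb E\Big(\sum_{s,t}\Delta_{st}\partial_{st}+\bar\Delta_{st}\bar\partial_{st}\Big)^{2k},
$$
which is the operator taking $f$ to $F_k$.

Both $\mathcal L$ and multiplication by $J_k$ preserve functions of $\lambda$. By (16), we may therefore compute the same commutator with $\sum_l\mathcal B_l$ in place of $\mathcal L$, after conjugating by $W$. By (17), each of the $k$ factors $\lambda_l$ in a monomial must now receive exactly two commutators, which turn it into $2\mathcal B_l$. The multinomial coefficient is $(2k)!/2^k$. After division by $(2k)!$, the result is $J_k(\mathcal B)$. ∎

### B.2. Proof of Lemma 6

We compare coefficients of the monomial $\prod_{s\le k}\bar Y_{ss}Y_{s\pi(s)}$. Its coefficient in $J_k$ is $\kappa(\pi)$.

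A term of $p_l=\operatorname{tr}(Y^*Y)^l$ divides this monomial exactly when its indices run once around a cycle of $\pi$ of length $l$. There are $l$ possible starting points. Thus a product of power sums contains the monomial only if its degrees are the cycle lengths of $\pi$. The coefficient is then $k$ for $p_k$. For $p_lp_{k-l}$ it is $l(k-l)$, doubled when $l=k-l$. Dividing $\kappa(\pi)$ by these numbers proves the lemma. ∎

## Appendix C. Proof of Theorem 2 and of (14)

Formula (10) follows by applying (4) to $f$.

For complex Gaussian noise of variance one, $\kappa(\pi)$ is $1$ for the identity and $0$ otherwise. Hence $T_2=\mathcal B$, and $T_k=0$ for $3\le k\le n$. Theorem 1 gives $G_k=0$ for $k\ge3$, and so $\mathcal L^3\mathcal P_r=\frac12\nabla\mathcal L^3f=0$. It also shows that the complex second coefficient is
$$
G_2^{\mathbb C}=\sum_i(\mathcal B\ell_i)(\lambda_i).
$$

Factor $\ell_i=\ell_i^+\ell_i^-$, where $\ell_i^+$ collects the factors with $l\le r$. The product rule splits $G_2^{\mathbb C}$ into three sums. The first, $\sum_i(\mathcal B\ell_i^+)(\lambda_i)$, is the trace of the nilpotent operator $\mathcal B$ on polynomials of degree less than $r$. It is therefore zero. For the others we use
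$$
\lambda_ic_{ij}=1+\lambda_jc_{ij}. \tag{19}
$$
The terms of the second sum are
$$
(\mathcal B\ell_i^-)(\lambda_i)=\lambda_i\sum_{j\ne j'}c_{ij}c_{ij'}+(a+1)\sum_jc_{ij}=(m-r)\sum_jc_{ij}+\sum_{j\ne j'}\lambda_jc_{ij}c_{ij'}.
$$
The third sum, symmetrized in $i$ and $i'$, is
$$
2\sum_j\sum_{i\ne i'}\frac{\lambda_ic_{ij}}{\lambda_i-\lambda_{i'}}=-\sum_j\sum_{i\ne i'}\lambda_jc_{ij}c_{i'j}.
$$
In (11), the terms with $j'=j$ and $i'=i$ cancel. This proves (11) for $\beta=2$.

By (4), the real operator $\mathcal L$ is the complex one plus $\mathcal D=\sum_l\lambda_l\partial_l^2$. Since $\mathcal D(\lambda_jc_{ij})=4\lambda_i\lambda_jc_{ij}^3$, the real coefficients are
$$
G_2=G_2^{\mathbb C}+4\omega,\qquad G_3=\tfrac13\big(\mathcal DG_2^{\mathbb C}+4\mathcal L\omega\big),\qquad\omega=\sum_{i,j}\lambda_i\lambda_jc_{ij}^3. \tag{20}
$$
This completes the proof of Theorem 2.

Finally, let $X$ be real of rank $r$, and put $\gamma=(m-r)(n-r)\sum_i\lambda_i^{-2}$. Only the derivatives in $\lambda_1,\dots,\lambda_r$ contribute to $\mathcal D$, so $\mathcal DG_2^{\mathbb C}=2\gamma$. Let $U_2,V_2$ be orthonormal bases of the null spaces of $X^T$ and $X$. By the first-order expansion [1, Corollary 2],
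$$
\omega(X+\epsilon\Delta)=\epsilon^2\|U_2^T\Delta V_2\|_F^2\sum_i\lambda_i^{-2}+O(\epsilon^3).
$$
Hence $\mathcal L\omega=\gamma$ and $G_3=2\gamma$. The coefficient of $\sigma^6$ in the MSE is $5G_3=10\gamma$, as stated in (14). ∎

## Appendix D. Proof of Theorem 3

Put $N=mn$, $\rho_0=g/\sqrt2$ and $h=\sum_{i,j}\lambda_jc_{ij}$. Let $M(\rho)$ be the mean of $h$ over the real sphere $\|Y-X\|_F=\rho$.

By (10), $h$ is an affine function of $G_1$ over either field. Theorem 2 shows that it is biharmonic on the *complex* ball of radius $\rho_0$ about $X$. Applying Proposition 3 and restricting to real matrices gives
$$
M(\rho)=\sum_{k\ge0}m_k\rho^{2k},\qquad0\le\rho<\rho_0.
$$
Averaging the term of degree $2k\ge2$ over a standard real Gaussian matrix gives
$$
m_k\,\frac{2^k\Gamma(N/2+k)}{\Gamma(N/2)}=\frac{\mathcal L^kh(X)}{k!}=\frac{k+1}2G_{k+1}(X).
$$
The radius of convergence $R\ge\rho_0$ of this series therefore satisfies
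$$
\limsup_k|G_k(X)/k!|^{1/k}=2/R^2.
$$
It remains to exclude $R>\rho_0$.

Let $\varphi(Y)=\|Y-X\|_F^2-\rho_0^2$. The following lemma is proved at the end of this appendix.

**Lemma 7.** *Let $\psi\ge0$ be smooth, with $\psi(0)=1$ and support sufficiently close to $0$. Then $h\,\psi(\varphi)$ is integrable. Moreover, there are $c>0$ and an integer $q\ge0$ such that*
$$
I(\tau):=\int h\,\psi(\varphi)\,e^{\mathrm i\tau\varphi}\,dY=(c+o(1))\,|\tau|^{-1}(-\mathrm i\tau)^{-q/2}\qquad(\tau\to\pm\infty).
$$

In polar coordinates about $X$,
$$
I(\tau)=\int H(u)\psi(u)e^{\mathrm i\tau u}\,du,\qquad H(u)=c_N(\rho_0^2+u)^{N/2-1}M\big((\rho_0^2+u)^{1/2}\big),
$$
with $c_N>0$. Suppose that $R>\rho_0$. Then, for small $u<0$, the function $H$ agrees with a function $\tilde H$ that is analytic near $0$. Choose $\psi$ supported in the domain of $\tilde H$. The Fourier transform of $\tilde H\psi$ decays rapidly, so
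$$
I_+(\tau)=\int_0^\infty(H-\tilde H)(u)\,\psi(u)\,e^{\mathrm i\tau u}\,du
$$
has the same asymptotics as $I$.

The function $I_+$ is bounded and continuous on the closed upper half-plane, and holomorphic inside it. By Lemma 7, the function $\Theta(\tau)=\tau(-\mathrm i\tau)^{q/2}I_+(\tau)$ tends to $c$ at $+\infty$ and to $-c$ at $-\infty$. This contradicts Lemma 4. Hence $R=\rho_0$, which gives the stated upper limit.

It follows that $\sigma^{2k}G_k(X)$ is unbounded for every $\sigma>0$. So is $\sigma^{2k}\nabla G_k(X)$, because $\langle X,\nabla G_k\rangle=(2-2k)G_k$. Both series therefore diverge. ∎

### D.1. Proof of Lemma 7

**The contact set.** Let $\Sigma$ be the complement of $\Omega$, and put $\bar\sigma=(\sigma_r+\sigma_{r+1})/2>0$. By Proposition 1, $\varphi\ge0$ on $\Sigma$. Equality holds exactly at the matrices obtained from an SVD of $X$ by replacing both $\sigma_r$ and $\sigma_{r+1}$ with $\bar\sigma$.

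These matrices form one orbit $\mathcal C$ of the compact group $\{(U,V):UXV^T=X\}$ of orthogonal pairs. Thus $\mathcal C$ is a compact submanifold. At each $Z\in\mathcal C$, the singular value $\bar\sigma$ has multiplicity exactly two.

**Local coordinates.** Fix $Z\in\mathcal C$. In a common singular basis, with the indices $r,r+1$ placed first,
$$
X=\operatorname{diag}(\sigma_r,\sigma_{r+1})\oplus X_1,\qquad Z=\bar\sigma I_2\oplus X_1.
$$
We parametrize nearby matrices as
$$
Y=e^A(Y_0\oplus Y_1)e^{-B},\qquad Y_0=\begin{pmatrix}\bar\sigma+y_1+z_1&z_2-y_2\\z_2+y_2&\bar\sigma+y_1-z_1\end{pmatrix},
$$
where $A$ and $B$ are skew-symmetric with zero diagonal blocks.

Let $\alpha\in\{r,r+1\}$ and $l\notin\{r,r+1\}$. For $l\le n$, the linearized map from $(A_{l\alpha},B_{l\alpha})$ to $(Y_{l\alpha},Y_{\alpha l})$ has determinant $\bar\sigma^2-\sigma_l^2\ne0$. For $l>n$, it is $A_{l\alpha}\mapsto\bar\sigma A_{l\alpha}$. Hence $z\in\mathbb R^2$ and $\xi=(y,Y_1,A,B)$ are local coordinates.

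The singular values of $Y_0$ are $v\pm|z|$, where $v=((\bar\sigma+y_1)^2+y_2^2)^{1/2}$. So $\Sigma=\{z=0\}$ in this chart. The term $(i,j)=(r,r+1)$ of $h$ equals $(v-|z|)^2/(4v|z|)$.

The sum of the other terms is analytic in $(y,Y_1,|z|)$. Indeed, it can be written with contour integrals of the resolvent of $Y_1^TY_1$, whose eigenvalues stay away from $\bar\sigma^2$. Separating even and odd powers of $|z|$ gives
$$
h=\frac{h_1}{|z|}+h_2,\qquad h_1(Z)=\bar\sigma/4>0, \tag{21}
$$
with $h_1,h_2$ smooth. In particular, $h$ is integrable near $Z$.

**The phase.** When $A=B=0$,
$$
\varphi=2|y|^2+2|z|^2-2gz_1+\|Y_1-X_1\|_F^2.
$$
Thus $\nabla_z\varphi\ne0$ near $Z$. Expanding the exponentials shows that the quadratic part of $\varphi(0,\xi)$ at $Z$ is
$$
\begin{aligned}
&2|y|^2+\|Y_1-X_1\|_F^2+\sum_{\alpha,\ l>n}\bar\sigma\sigma_\alpha A_{l\alpha}^2\\
&\quad+\frac12\sum_{\alpha,\ l\le n}\Big[(\bar\sigma-\sigma_l)(\sigma_\alpha-\sigma_l)(A_{l\alpha}+B_{l\alpha})^2+(\bar\sigma+\sigma_l)(\sigma_\alpha+\sigma_l)(A_{l\alpha}-B_{l\alpha})^2\Big].
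\end{aligned}
$$
Every coefficient is nonnegative. The form vanishes only if $y=0$, $Y_1=X_1$ and $AX=XB$. In that case the curve $e^{sA}Ze^{-sB}$ stays in $\mathcal C$. Hence every null direction is tangent to $\mathcal C$, and Lemma 3(3) applies to $\varphi(0,\xi)$ with $q=N-2-\dim\mathcal C$.

**The integral.** Choose finitely many nonnegative smooth cutoffs, each supported in a small chart of this kind, whose sum is one near $\mathcal C$. If the support of $\psi$ is small, compactness shows that $\Sigma$ meets the support of $\psi(\varphi)$ only inside this neighborhood.

The part of $I$ left over by the cutoffs has a smooth amplitude, as do the parts containing $h_2$. They decay rapidly by Lemma 3(1), since $X$ is the only critical point of $\varphi$. By (21), the remaining parts have the form
$$
\iint\frac{b(z,\xi)}{|z|}\,e^{\mathrm i\tau\varphi(z,\xi)}\,dz\,d\xi,
$$
where $b\ge0$ is smooth and compactly supported. At least one such $b$ is positive at a point of $\mathcal C$.

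The Fourier transform of $1/|z|$ in the plane is $2\pi/|\eta|$. With $\eta=\tau\zeta$, the integral over $z$ becomes
$$
\frac{|\tau|}{2\pi}\int\frac1{|\zeta|}\int b(z,\xi)\,e^{\mathrm i\tau(\varphi(z,\xi)-z\cdot\zeta)}\,dz\,d\zeta.
$$
On the support of $b$, the quantity $|\nabla_z\varphi|$ is bounded above and away from zero. Repeated integration by parts in $z$ therefore lets us cut off small and large $|\zeta|$ with a rapidly decaying error.

The only critical point in $(z,\zeta)$ is $z=0$, $\zeta=\nabla_z\varphi(0,\xi)$. Its Hessian has the block form $\left(\begin{smallmatrix}*&-I_2\\-I_2&0\end{smallmatrix}\right)$, with determinant one and signature zero. By Lemma 3(2), the integral over $z$ has the uniform expansion
$$
\frac{e^{\mathrm i\tau\varphi(0,\xi)}}{|\tau|}\Big(\frac{2\pi\,b(0,\xi)}{|\nabla_z\varphi(0,\xi)|}+\frac{b_1(\xi)}\tau+\cdots\Big).
$$
We keep more than $q/2+1$ terms and integrate each over $\xi$ by Lemma 3(3). The leading constants from the charts are nonnegative and not all zero. Their sum is the required $c>0$. ∎

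## Appendix E. Proof of Theorem 4

In this appendix, $C$ denotes absolute constants. Put $N_1=rm$ and $N_2=N_3=r(n-r)m$.

**Lemma 8.** *For every $X\in\Omega$ and $k=1,2,3$,*
$$
|G_k(X)|+g\,\|\nabla G_k(X)\|_*\le CN_k\,\sigma_r\,g^{1-2k}.
$$

The lemma is proved at the end of this appendix. Let $t=\sigma^2$, and let $Y_s=X+\Delta_s$ be Brownian motion with generator $\mathcal L$. Then $Y_t$ has the law of $X+\Delta$. Let $T$ be the first time that $\|\Delta_s\|_2=g/4$. Since $3\sigma\sqrt m\le g/8$, Lemma 2 gives
$$
\mathbb P(T\le t)\le2e^{-g^2/(128t)},\qquad\mathbb E\|\Delta_t\|_2^4\le Cg^4. \tag{22}
$$

Consider the functions
$$
\phi_1(Y)=\mathcal P_r(Y)-\mathcal P_r(X),\qquad\phi_2(Y)=\|\mathcal P_r(Y)-X\|_F^2-\sum_j\sigma_j^2.
$$
The matrix $\phi_1$ has rank at most $2r$ and spectral norm at most $2(\sigma_r+\|Y-X\|_2)$. Also, $\phi_2=\|\phi_1\|_F^2-2\langle\phi_1,X-\mathcal P_r(X)\rangle$. Hence, for all $Y$,
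$$
\|\phi_1\|_*\le Cr(\sigma_r+\|Y-X\|_2),\qquad|\phi_2|\le Cr(\sigma_r+\|Y-X\|_2)^2. \tag{23}
$$

By (5) and Euler's identity, for $k\ge1$,
$$
\mathcal L^k\phi_1=\tfrac{k!}2\nabla G_k,\qquad\mathcal L^k\phi_2=k!\big[(2k-1)G_k+\langle Y-X,\nabla G_k\rangle\big].
$$
If $\|Y-X\|_2\le g/4$, then $Y$ has gap at least $g/2$ and $r$-th singular value at most $2\sigma_r$. For such $Y$ and $k=1,2,3$, Lemma 8 gives
$$
\|\mathcal L^k\phi_1\|_*\le CN_k\sigma_rg^{-2k},\qquad|\mathcal L^k\phi_2|\le CN_k\sigma_rg^{1-2k}. \tag{24}
$$

Let $\phi$ be either function, and set
$$
u(s,Y)=\sum_{k=0}^2\frac{(t-s)^k}{k!}\mathcal L^k\phi(Y).
$$
Then $(\partial/\partial s+\mathcal L)u=\frac12(t-s)^2\mathcal L^3\phi$. Itô's formula up to time $t\wedge T$ yields
$$
\mathbb E\phi(Y_t)-u(0,X)=\mathbb E\int_0^{t\wedge T}\frac{(t-s)^2}2\mathcal L^3\phi(Y_s)\,ds+\mathbb E\big[(\phi(Y_t)-u(T,Y_T))\mathbf 1_{T<t}\big].
$$
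The left-hand side is the error in (13) when $\phi=\phi_1$, and the error in (12) when $\phi=\phi_2$.

The integral vanishes over $\mathbb C$. Over $\mathbb R$, (24) bounds it by the first term of (13) or (12), respectively.

For the last expectation, note that $t^kN_k\le rg^{2k}$ for $k=1,2$, and that $g\le\sigma_r$. Thus (22)–(24) and the Cauchy–Schwarz inequality bound it by $Cr\sigma_re^{-g^2/(256t)}$ for $\phi_1$, and by $Cr\sigma_r^2e^{-g^2/(256t)}$ for $\phi_2$. ∎

### E.1. Proof of Lemma 8

Call a product *$k$-admissible* if it consists of $v$ factors $c_{ij}$ and $v-k+1$ factors $\lambda_j$ with $j>r$, where $k-1\le v\le2k-1$. We have $\lambda_j\le\sigma_r^2$, $c_{ij}\le1/(g\sigma_r)$ and $g\le\sigma_r$. Such a product is therefore at most
$$
(\sigma_r/g)^{v-2k+2}g^{2-2k}\le\sigma_rg^{1-2k}.
$$

By (3), $\|\nabla G_k\|_*=\sum_l2\sigma_l|\partial_lG_k|$. Applying $2\sigma_l\partial_l$ to a factor $c_{ij}$ multiplies its size by at most $2\sigma_ic_{ij}\le2/g$. Applying it to $\lambda_j$ replaces the bound $\sigma_r^2$ by $2\sigma_r\le2\sigma_r^2/g$. It thus suffices to write $G_k$ as a combination of $k$-admissible products whose coefficients have total absolute value at most $CN_k$.

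For $k=1,2$, this follows from (10), (11) and (19). For $k=3$, only the real case matters, and we use (20).

The operator $\mathcal D$ maps a $2$-admissible product to a bounded combination of $3$-admissible products, once any factor $\lambda_i$ is removed by (19). The operator $\sum_l\partial_l$ does the same. This handles $\mathcal DG_2^{\mathbb C}$. It also handles the first two terms of (4) applied to
$$
\omega=\sum_{i,j}\big(\lambda_jc_{ij}^2+\lambda_j^2c_{ij}^3\big),
$$
because $\omega$ has $2r(n-r)$ terms and $a+1\le m$.

For the third term of (4), use (19) to write
$$
\lambda_i\partial_i\omega=\sum_jQ_1(\lambda_j,c_{ij}),\qquad\lambda_j\partial_j\omega=\sum_iQ_2(\lambda_j,c_{ij}),
$$
where $Q_1$ and $Q_2$ are fixed linear combinations of $\lambda c^2$, $\lambda^2c^3$ and $\lambda^3c^4$. A pair $(l,l')=(i,j)$ multiplies these sums by $c_{ij}$, and so contributes $O(n)$ products that are $3$-admissible. For pairs on the same side of the gap, we use
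$$
\frac{c_{ij}-c_{i'j}}{\lambda_i-\lambda_{i'}}=-c_{ij}c_{i'j},\qquad\frac{c_{ij}-c_{ij'}}{\lambda_j-\lambda_{j'}}=c_{ij}c_{ij'},
$$
together with the product rule for divided differences. A pair $(i,i')$ then contributes $O(n-r)$ such products, and a pair $(j,j')$ contributes $O(r)$. All coefficients are bounded, and the total number of products is $O(r(n-r)n)$. ∎

## Appendix F. Proof of Theorem 5

Let $M(\rho)$ now denote the mean of $\|\mathcal P_r(Y)-X\|_F^2$ over the sphere $\|Y-X\|_F=\rho$ in $\mathbb F^{m\times n}$. By (5), Theorem 2 and Proposition 3,
$$
M(\rho)=\sum_km_k\rho^{2k},\qquad\rho<\rho_0=g/\sqrt2.
$$
By Lemma 1, $S_K=\sum_{k\le K}m_k\,\mathbb E\|\Delta\|_F^{2k}$.

Fix $\rho_1\in(0,\rho_0)$. Then $\sum_k|m_k|\rho_1^{2k}<\infty$. Also, $M(\rho)\le(2\|X\|_F+\rho)^2$ for all $\rho$. Hence there is a constant $C_1$, independent of $K$ and $\rho$, such that
$$
\Big|M(\rho)-\sum_{k\le K}m_k\rho^{2k}\Big|\le C_1(\rho/\rho_1)^{2K+2}.
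$$
For $\rho\le\rho_1$, this is a bound on the tail of the series. For $\rho>\rho_1$, it follows by bounding $M$ and the partial sum separately.

Taking expectations at $\rho=\|\Delta\|_F$ gives
$$
|\mathrm{MSE}-S_K|\le C_1\Big(\frac{2\sigma^2}{\beta\rho_1^2}\Big)^{K+1}\frac{\Gamma(K+1+\beta mn/2)}{\Gamma(\beta mn/2)}.
$$
This proves the claim for fixed $K$. For $K=\lfloor\beta\rho_0^2/(2\sigma^2)\rfloor$, Stirling's formula bounds the logarithm of the right-hand side by
$$
K\big(2\log(\rho_0/\rho_1)-1\big)+O(\log K).
$$
We multiply by $\sigma^2$, let $\sigma\to0$, and then let $\rho_1\to\rho_0$. ∎
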